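\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MM}{\texttt{Mixing Method++}}

\title{Local Linear Convergence of Mixing Method++:\\
A Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\MM{} is a coordinate method with momentum for diagonally constrained
semidefinite programs (SDPs). The main theorem of Kim et al.\ asserts that it
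converges linearly near the optimum whenever its normalizations do not
degenerate. \emph{This assertion is false as stated}: it fails for MaxCut on a
weighted triangle, for every value of the momentum. We give a short, elementary
proof of its conclusion under one linear-algebraic condition on the SDP, which
almost every cost matrix satisfies. We also show that the condition is
necessary. The proof therefore covers every instance on which the original
conclusion is true.
\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
Let $C$ be a symmetric $n\times n$ matrix. We consider the SDP
\begin{equation}\label{eq:sdp}
 f^\star=\min_{X\succeq0}\ \ip{C}{X}\quad\text{s.t.}\quad X_{ii}=1,\ i=1,\dots,n,
\end{equation}
and its Burer--Monteiro factorization \cite{BM},
\begin{equation}\label{eq:bm}
 \min_{V\in\M} f(V):=\ip{C}{V^\top V},\qquad
 \M:=\{V\in\R^{k\times n}:\text{all columns have norm }1\},
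\end{equation}
where $k(k+1)/2>n$. The Mixing Method of Wang, Chang and Kolter \cite{WCK}
sweeps through the columns of $V$ and minimizes $f$ over each one. Kim et
al.\ \cite{Kim} add a momentum parameter $\beta\in[0,1)$ and call the result
\MM. Write $\hat V$ for the output of one sweep started at $V$. Assuming only
that the vectors to be normalized stay away from zero,
\cite[Theorem~4.1]{Kim} asserts that there are $\varepsilon>0$ and
$\rho\in(0,1]$ with\footnote{The level is written in \cite{Kim} as
$\varepsilon=(\zeta-\kappa)^2/(\tau\gamma^2)$, with positive constants
$\zeta,\gamma,\tau$ and a free parameter $\kappa$, which the proof there takes
in $(0,\zeta)$. Every sufficiently small $\varepsilon>0$ has this form.}
\begin{equation}\label{eq:LC}
 f(\hat V)-f^\star\le(1-\rho)\,(f(V)-f^\star)
 \quad\text{whenever } V\in\M,\ f(V)-f^\star\le\varepsilon. \tag{LC}
\end{equation}
For $\beta=0$, local linear convergence is asserted under the same assumption
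in \cite{WCK}.

Other analyses require regularity of the SDP. Erdogdu et al.\ \cite{EOPV} prove
a local linear rate for greedy and random column selection, without momentum,
under a condition on the Riemannian Hessian. They derive that condition from
strict complementarity and dual nondegeneracy, which force \eqref{eq:sdp} to
have a unique solution. Closest to our work, Ding \cite[Theorem~3.1]{Ding}
shows that an overparameterized factorization grows quadratically near a
solution \emph{of maximum rank} exactly when strict complementarity holds. That
proof uses the constant rank theorem and the Morse--Bott characterization of
Rebjock and Boumal \cite{RB}. Brosch et al.\ \cite[Section~4.5]{BSW} note that
the linear convergence of the Mixing Method can be arbitrarily slow.

\medskip
\noindent\textbf{This Paper.}
The theorem of \cite{Kim} cannot be proved in its stated generality. On a
triangle with weights $1,2,2$, there are runs starting arbitrarily near the
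optimum whose error after $\ell$ sweeps is $\Omega(\ell^{-4})$
(Proposition~\ref{prop:triangle}). We prove the following correction:
\begin{center}
\emph{\eqref{eq:LC} holds if and only if the SDP satisfies
Assumption~\ref{ass} below.}
\end{center}
The assumption involves neither $k$ nor $\beta$. It holds for almost every $C$,
and it allows multiple solutions. Solutions of lower rank matter here:
\eqref{eq:LC} fails for the complete graph $K_4$, although that SDP has a
strictly complementary solution.

Our convergence proof follows the descent and error-bound pattern of Luo and
Tseng \cite{LT}, as do \cite{WCK,Kim}. It needs SDP duality, the fact that
projection onto a ball is $1$-Lipschitz, and one passage to a convergent
subsequence. It avoids the triangular matrix inverse and the multiplier
estimate of \cite{Kim}, as well as the Hessians and manifold theory of
\cite{EOPV,Ding,RB}. No result of those papers is used. The constants come from
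compactness and are not explicit.

\section{Background}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm
and inner product, and $\|\cdot\|_1$ for the sum of the absolute values of the
entries. The columns of $V$ and $C$ are $v_i$ and $c_i$. The matrix $D_y$ is
diagonal with diagonal $y$, and $\one$ is the all-ones vector. For $V\in\M$ and
diagonal $D$,
\begin{equation}\label{eq:unit}
 \|VD\|=\|D\|,\qquad \ip{VD}{V}=\tr D .
\end{equation}
The diagonal of $C$ only shifts $f$ by a constant, so we take it to be zero. We
also assume that no column of $C$ is zero. This is implied by the nondegeneracy
assumption of \cite{Kim}, and a zero column corresponds to a variable absent
from $f$.

\medskip
\noindent\textbf{Duality.}
Problem \eqref{eq:sdp} and its dual, $\max\{-\ip{\one}{y}:C+D_y\succeq0\}$, are
both strictly feasible. Hence both optima are attained and the values agree
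\cite{VB}. Let $y^\star$ be dual optimal, put $S:=C+D_{y^\star}\succeq0$, and
let $\Pi$ be the orthogonal projector onto $\ker S$. A feasible $X$ has
$\ip{C}{X}-f^\star=\ip{S}{X}$, so it is optimal exactly when $XS=0$. The diagonal
of this equation determines $y^\star$, so $S$ is unique. For $V\in\M$,
\begin{equation}\label{eq:gap}
 e(V):=f(V)-f^\star=\ip{VS}{V},\qquad
 e(V)=0\iff VS=0\iff V\Pi=V .
\end{equation}

\medskip
\noindent\textbf{Low-rank Solutions.}
We recall the rank reduction of Barvinok \cite{Bar} and Pataki \cite{Pat}.
Applied to an optimal $X$, it shows that \eqref{eq:bm} has optimal value
$f^\star$.

\begin{lemma}\label{lem:rank}
For every $X$ feasible in \eqref{eq:sdp}, there is $U\in\M$ whose rows lie in
the range of $X$ and whose last row is zero.
\end{lemma}

\begin{proof}
Among feasible matrices with range inside that of $X$, choose one of least rank
$r$, and write it as $W^\top W$ with $W\in\R^{r\times n}$. If $r\ge k$, then
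$r(r+1)/2>n$, so some symmetric $M\ne0$ satisfies $w_i^\top Mw_i=0$ for all $i$.
After multiplication by a nonzero scalar, its largest eigenvalue is $1$. Then
$W^\top(I-M)W$ contradicts the minimality of $r$. Thus $r<k$, and we pad $W$
with zero rows.
\end{proof}

\section{\MM}

\noindent\textbf{The Update Rule.}
Let $Z_i=(\hat v_1,\dots,\hat v_{i-1},v_i,\dots,v_n)$, so that $Z_1=V$ and
$Z_{n+1}=\hat V$. For $i=1,\dots,n$, a sweep of \cite[Algorithm~2]{Kim} computes
\begin{equation}\label{eq:update}
 y_i=\|Z_ic_i\|,\qquad u_i=-\frac{Z_ic_i}{y_i},\qquad
 \hat v_i=\frac{u_i+\beta(u_i-v_i)}{\|u_i+\beta(u_i-v_i)\|}.
\end{equation}
The choice $\beta=0$ gives the Mixing Method. The nondegeneracy assumption
\cite[Assumption~4.1]{Kim} says that all $y_i$ stay above a positive constant
during the run.

\medskip
\noindent\textbf{Properties of the Update.}
Momentum overshoots the coordinate minimizer $u_i$, but it still reduces the
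distance to $u_i$.

\begin{observation}\label{obs:step}
If $y_i>0$, then $\hat v_i$ is well defined, and
\[
 \|\hat v_i-u_i\|\le\beta\|v_i-u_i\|,\qquad
 f(Z_i)-f(Z_{i+1})\ge(1-\beta^2)\,y_i\,\|v_i-u_i\|^2 .
\]
\end{observation}

\begin{proof}
The vector $p=u_i+\beta(u_i-v_i)$ has $\|p\|\ge\ip{p}{u_i}\ge1$, so $\hat v_i$
is its projection onto the closed unit ball. This projection is $1$-Lipschitz
and fixes $u_i$, which gives the first bound. The second follows from
\[
 f(Z_i)-f(Z_{i+1})=2y_i\ip{u_i}{\hat v_i-v_i}
 =y_i\big(\|v_i-u_i\|^2-\|\hat v_i-u_i\|^2\big).\qedhere
\]
\end{proof}

Near the optimum, nondegeneracy is automatic. The matrix $S\succeq0$ has no zero
column, so its diagonal entries $y_i^\star$ are positive. Set
$\delta:=\frac12\min_iy_i^\star$ and
$\varepsilon_0:=\delta^2/\lambda_{\max}(S)$.

\begin{observation}\label{obs:delta}
If $e(V)\le\varepsilon_0$, then $y_i\ge\delta$ in this sweep and in all later
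ones.
\end{observation}

\begin{proof}
Suppose $e(Z_i)\le\varepsilon_0$. Then
$\|Z_iS\|^2\le\lambda_{\max}(S)\,e(Z_i)\le\delta^2$. Column $i$ of $Z_iS$ is
$Z_ic_i+y_i^\star v_i$, so $y_i\ge y_i^\star-\delta\ge\delta$.
Observation~\ref{obs:step} gives $e(Z_{i+1})\le\varepsilon_0$, and induction
applies.
\end{proof}

\section{Convergence Analysis}

This section states the convergence result, and Section~\ref{sec:proofs} proves
it. The hypothesis missing from \cite{Kim} is the following.

\begin{assumption}\label{ass}
For every optimal solution $X$ of \eqref{eq:sdp} and every diagonal matrix $D$,
\[
 XD\Pi=0\quad\Longrightarrow\quad\Pi D\Pi=0 .
\]
\end{assumption}

The implication holds at every \emph{strictly complementary} solution, meaning
one with $\rank X+\rank S=n$. Indeed, in that case $\Pi=X^\dagger X$, where
$X^\dagger$ is the pseudoinverse.

The first lemma controls a whole sweep by a single number. It does not need the
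assumption.

\begin{lemma}\label{lem:sweep}
Let $e(V)\le\varepsilon_0$ and $\eta:=\big(\sum_i\|v_i-u_i\|^2\big)^{1/2}$. Then
\[
 e(V)-e(\hat V)\ge\delta(1-\beta^2)\,\eta^2,\qquad
 \|V-\hat V\|\le2\eta,\qquad
 \|V(C+D_y)\|\le3\|C\|_1\,\eta .
\]
\end{lemma}

The second lemma is a Polyak--{\L}ojasiewicz inequality for \eqref{eq:bm}. It
makes no reference to the algorithm.

\begin{lemma}\label{lem:eb}
Under Assumption~\ref{ass}, there are $\varepsilon_1,\mu>0$ such that
\[
 \|V(C+D_y)\|^2\ge\mu\,e(V)
\]
for all $y\in\R^n$ and all $V\in\M$ with $e(V)\le\varepsilon_1$.
\end{lemma}

\begin{theorem}[Local linear convergence]\label{thm:main}
Under Assumption~\ref{ass}, property \eqref{eq:LC} holds for every
$\beta\in[0,1)$, with
\[
 \varepsilon=\min\{\varepsilon_0,\varepsilon_1\},\qquad
 \rho=\min\Big\{1,\ \frac{\mu\,\delta\,(1-\beta^2)}{9\|C\|_1^2}\Big\}.
\]
In particular, if $e(V^0)\le\varepsilon$, then the iterate $V^\ell$ after $\ell$
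sweeps satisfies $e(V^\ell)\le(1-\rho)^\ell e(V^0)$.
\end{theorem}

\section{Examples}

\subsection{MaxCut on a Weighted Triangle}

Let $a=(1,1,2)^\top$, and let $C$ be the off-diagonal part of $aa^\top$:
\[
 C=\begin{pmatrix}0&1&2\\1&0&2\\2&2&0\end{pmatrix}.
\]
Then $f(V)=\|Va\|^2-6$, and $Va=0$ when $v_1=v_2=-v_3$. Hence $S=aa^\top$,
$e(V)=\|Va\|^2$, $\delta=1/2$ and $\varepsilon_0=1/24$.

\begin{proposition}\label{prop:triangle}
For this $C$, every $\beta\in[0,1)$ and every $\varepsilon>0$, there is a
nonempty open set of starting points $V^0\in\M$ with the following properties:
$e(V^0)<\varepsilon$, all $y_i$ in the run are at least $1/2$, and
$e(V^\ell)\ge c\,(\ell+1)^{-4}$ for some $c>0$ and all $\ell\ge0$.
\end{proposition}

\begin{proof}
Put $s=Va$, $\sigma=\|s\|=\sqrt{e(V)}$ and $\theta=\|v_1-v_2\|$. Hats denote
the same quantities after a sweep. From
$4-\theta^2=\|v_1+v_2\|^2=\|s-2v_3\|^2$ we obtain
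\begin{equation}\label{eq:tri}
 4\ip{s}{v_3}=\sigma^2+\theta^2,\qquad\text{and hence}\qquad\theta^2\le4\sigma .
\end{equation}
Let $e(V)\le\varepsilon_0$. Lemma~\ref{lem:sweep} gives $\hat\sigma\le\sigma$
and $\hat\theta\ge\theta-4\eta\ge\theta-L\sigma$, where
$L=4/\sqrt{\delta(1-\beta^2)}$.

If $\sigma\ge\theta^2$, then \eqref{eq:tri} and $\sigma\le1$ give
$0\le\ip{s}{v_3}\le\sigma/2$. The third column of $V(C+D_y)$ is
$2s+(y_3-4)v_3$, so its squared norm is at least
$4(\sigma^2-\ip{s}{v_3}^2)\ge3\sigma^2$. Lemma~\ref{lem:sweep} then gives
$\hat\sigma\le\lambda\sigma$, for a constant $\lambda\in[1/2,1)$ depending only
on $\beta$. If instead $\sigma<\theta^2$, then $\hat\sigma<\theta^2$. In both
cases,
\begin{equation}\label{eq:tri2}
 \sigma\le2\theta^2\quad\Longrightarrow\quad\hat\sigma\le2\lambda\theta^2 .
\end{equation}

By \eqref{eq:tri}, we can choose
$0<\varepsilon'\le\min\{\varepsilon,\varepsilon_0\}$ so that $e(V)<\varepsilon'$
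implies $1-2L\theta\ge\sqrt\lambda$. On the set
$\mathcal R=\{V\in\M: e(V)<\varepsilon',\ \theta>0,\ \sigma\le2\theta^2\}$ we
have
\[
 \hat\theta\ge\theta(1-2L\theta)\ge\sqrt\lambda\,\theta .
\]
With \eqref{eq:tri2}, this gives $\hat\sigma\le2\hat\theta^2$, so a sweep maps
$\mathcal R$ into itself. It also gives
$1/\hat\theta\le1/\theta+2L/(1-2L\theta)\le1/\theta+4L$. For
$V^0\in\mathcal R$, we conclude from \eqref{eq:tri} that
\[
 e(V^\ell)\ge\frac{\theta_\ell^4}{16}\ge\frac1{16\,(1/\theta_0+4L\ell)^4}.
\]
Observation~\ref{obs:delta} gives $y_i\ge1/2$. Finally, take
$v_{1,2}=(\cos t,\pm\sin t,0,\dots,0)^\top$ and $v_3=(-1,0,\dots,0)^\top$. For
small $t>0$ this is an interior point of $\mathcal R$, because
$\sigma=2(1-\cos t)<8\sin^2t=2\theta^2$.
\end{proof}

This refutes \cite[Theorem~4.1]{Kim}. With $\beta=0$, it also refutes the local
linear rate asserted in \cite{WCK} for the method without step size. The
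argument in \cite{Kim} breaks in the proof of its Lemma~4.2, which uses, in the
notation there,
\[
 \tr(V^\top VS^*RR^\top\Delta)\ge
 -\|\Delta\|_F\,\sigma_{\max}^2(R)\,\tr(V^\top VS^*).
\]
This would be valid if $V^\top VS^*$ were symmetric positive semidefinite, but
it is only a product of two such matrices. At the starting points just given,
its norm is of order $\sqrt{e(V)}$, while its trace is of order $e(V)$.

\subsection{MaxCut on Complete Graphs}

For $K_n$ with $n\ge3$, we have $C=\one\one^\top-I$ and $S=\one\one^\top$. A
feasible $X=W^\top W$ is optimal when $\sum_iw_i=0$, that is, when the $w_i$ are
the edges of a closed polygon. The obstruction below, like the one for the
triangle, is a collinear polygon. Such polygons are the known singular points of
polygon spaces \cite{KM}.

\begin{proposition}
For $K_n$ with $n\ge3$, Assumption~\ref{ass} holds if and only if $n$ is odd.
\end{proposition}

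\begin{proof}
Let $X=W^\top W$ be optimal. The equation $XD_d\Pi=0$ is equivalent to
$WD_d\Pi=0$, which says that all $d_iw_i$ equal one vector $b$. If $b\neq0$, then
each $w_i$ is $\pm b/\|b\|$. For odd $n$ these vectors cannot sum to zero, so
$b=0$ and $d=0$.

For even $n$, choose $x\in\{\pm1\}^n$ with $\ip{\one}{x}=0$ and $x_1=x_2=1$. Then
$X=xx^\top$ is optimal and $XD_x\Pi=x\one^\top\Pi=0$. But
$q=(1,-1,0,\dots,0)^\top$ lies in $\ker S$, and $q^\top D_xq=2$.
\end{proof}

For every $n\ge3$, the solution $\frac{n}{n-1}\Pi$ is strictly complementary. So
the existence of such a solution does not imply the assumption. For odd
$n\ge5$, the regular polygon gives a second solution, of rank $2$. So the
assumption requires neither uniqueness nor strict complementarity of all
solutions.

\subsection{Generic Cost Matrices}

We use a dimension count in the manner of Alizadeh, Haeberly and Overton
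\cite{AHO}.

\begin{proposition}
The cost matrices violating Assumption~\ref{ass} form a Lebesgue null set in the
space of symmetric matrices with zero diagonal.
\end{proposition}

\begin{proof}
Such a $C$ is the off-diagonal part of a symmetric $S$ with $XS=0$ and
$\rank S<n-r$, where $X$ is feasible of some rank $r\in\{1,\dots,n-1\}$. For each
$r$, these pairs $(X,S)$ form a semialgebraic set. The matrix $X$ is given by $n$
unit vectors spanning $\R^r$, up to the free action of the orthogonal group. It
therefore ranges over a set of dimension $n(r-1)-\binom r2$. Given $X$, the
matrix $S$ is a singular symmetric form on $\ker X$, and such forms make up a set
of dimension $\binom{n-r+1}2-1$. The two dimensions add up to $\binom n2-1$. The
linear image of these pairs in the $\binom n2$-dimensional space of cost matrices
is therefore null.
\end{proof}

\section{Local Linear Convergence}\label{sec:proofs}

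\subsection*{Proof of Lemma~\ref{lem:sweep}}

By Observation~\ref{obs:delta}, $y_i\ge\delta$. Summing the decreases in
Observation~\ref{obs:step} gives the first bound. The same observation gives
$\|\hat v_i-v_i\|\le2\|v_i-u_i\|$, so $\|V-Z_i\|\le2\eta$ for all $i\le n+1$.
This includes the second bound. Column $i$ of $V(C+D_y)$ is
\[
 Vc_i+y_iv_i=(V-Z_i)c_i+y_i(v_i-u_i).
\]
Since $y_i\le\|c_i\|_1$, its norm is at most $3\|c_i\|_1\eta$. Summing over $i$
gives the third bound.\qed

\subsection*{Proof of Lemma~\ref{lem:eb}}

Suppose the lemma is false. Since $C+D_y$ differs from $S$ by a diagonal matrix,
there are $V_m\in\M$ and diagonal matrices $D_m$ such that
\[
 0<t_m:=\sqrt{e(V_m)}\to0,\qquad V_m(S-t_mD_m)=o(t_m).
\]
Put $B_m:=V_m(I-\Pi)/t_m$. By \eqref{eq:gap} and $\Pi S=0$,
\[
 \ip{B_mS}{B_m}=1,\qquad B_mS-V_mD_m\to0 .
\]
The rows of $B_m$ lie in the range of $S$, where $S$ is positive definite, so
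$B_m$ is bounded. By \eqref{eq:unit}, so is $D_m$. Along a subsequence,
$(V_m,B_m,D_m)\to(U,B,D)$, where $U$ is a minimizer, $D$ is diagonal, and
\begin{equation}\label{eq:limit}
 UD=BS,\qquad\ip{UD}{B}=1 .
\end{equation}
Thus $UD\Pi=0$, and Assumption~\ref{ass} with $X=U^\top U$ gives $\Pi D\Pi=0$.
Moreover, $\tr D=\ip{UD}{U}=\ip{B}{US}=0$. Substituting $V_m\Pi=V_m-t_mB_m$ and
using \eqref{eq:unit}, we find
\[
 0=\ip{V_m\Pi D}{V_m\Pi}=-2t_m\ip{V_mD}{B_m}+t_m^2\ip{B_mD}{B_m}.
\]
Divide by $t_m$ and let $m\to\infty$. This gives $\ip{UD}{B}=0$, contradicting
\eqref{eq:limit}.\qed

\subsection*{Proof of Theorem~\ref{thm:main}}

If $e(V)\le\min\{\varepsilon_0,\varepsilon_1\}$, the two lemmas give
\[
 e(V)-e(\hat V)\ \ge\ \frac{\delta(1-\beta^2)}{9\|C\|_1^2}\,\|V(C+D_y)\|^2
 \ \ge\ \rho\,e(V).
\]
Since $e(\hat V)\le e(V)$, the estimate applies to every later sweep.\qed

\section{Necessity of the Assumption}

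No weaker hypothesis can replace Assumption~\ref{ass} in Theorem~\ref{thm:main}.
The proof uses two familiar devices. One is to obtain quadratic growth by
bounding the length of a trajectory; see \cite{RB} for its history. The other is
to perturb a factor in an unused dimension, as in \cite{JBAS} and in the proof of
\cite[Theorem~3.1]{Ding}.

\begin{theorem}
If \eqref{eq:LC} holds for some $\beta\in[0,1)$, then Assumption~\ref{ass} holds.
\end{theorem}

\begin{proof}
We may take $\varepsilon\le\varepsilon_0$. If $e(V^0)\le\varepsilon$, then
Lemma~\ref{lem:sweep} and \eqref{eq:LC} give
\[
 \|V^{\ell+1}-V^\ell\|^2\le\frac{4\,e(V^\ell)}{\delta(1-\beta^2)}
 \le\frac{4(1-\rho)^\ell}{\delta(1-\beta^2)}\,e(V^0).
\]
Summing the step lengths shows that $V^\ell$ converges to a minimizer within
distance $K\sqrt{e(V^0)}$ of $V^0$, where $K$ does not depend on $V^0$.

Let $X$ be optimal and $D$ diagonal, with $XD\Pi=0$. Take $U$ from
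Lemma~\ref{lem:rank}. Its rows lie in the range of $X$, so $US=0$ and $UD\Pi=0$.
Let $z$ be the last standard basis vector of $\R^k$, and let $q\in\ker S$. Column
$i$ of $U+tzq^\top$ has norm $\sqrt{1+t^2q_i^2}$. Normalizing the columns
therefore gives a point
\[
 V_t=U+tzq^\top+O(t^2)\in\M\qquad(t\to0).
\]
Since $(U+tzq^\top)S=0$, we have $e(V_t)=O(t^4)$. By the first paragraph, there
is a minimizer $U+H_t$ with $H_t=tzq^\top+O(t^2)$. Both $U$ and $U+H_t$ are
minimizers, so $H_t=H_t\Pi$, and hence $\ip{UD}{H_t}=\ip{UD\Pi}{H_t}=0$. Now
\eqref{eq:unit} gives
\[
 0=\ip{(U+H_t)D}{U+H_t}-\ip{UD}{U}=\ip{H_tD}{H_t}=t^2\,q^\top Dq+O(t^3).
\]
Thus $q^\top Dq=0$ for every $q\in\ker S$. As $D$ is symmetric, $\Pi D\Pi=0$.
\end{proof}

\section{Conclusion and Future Directions}

The local linear convergence property \eqref{eq:LC} holds exactly under
Assumption~\ref{ass}. In particular, it holds either for all $\beta\in[0,1)$ or
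for none, so momentum can affect the rate but not whether a uniform linear rate
exists. We leave two questions open. One is to bound $\mu$ explicitly for useful
families of graphs. The other is to determine the exact rate when the assumption
fails; we do not claim that the exponent in Proposition~\ref{prop:triangle} is
sharp.

\end{document}
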